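# Distribution-Free Packet Management: Limits on the Age of Information of Discrete Time Status Updating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete time status updating system with Bernoulli($p$) arrivals and i.i.d. service times, in which an arrival to an empty system is always admitted and a preempted packet is lost. We ask how small the mean age of information (AoI) can be if one packet management rule, which knows $p$ and sees only the current ages, has to serve every service time distribution. Let $x$ be the least mean AoI achievable when the distribution is known, up to factors depending on $p$. For bufferless systems with a preemption probability $g(m)$ depending on the packet age, a guarantee $O(x\rho(x))$ with $\rho$ nondecreasing is possible if and only if $\sum_b 1/\rho(b)<\infty$. Thus even $O(x^2\log x)$ is impossible. If the preemption probability may also depend on the AoI, the best guarantee is $\Theta(x\log x)$. With one waiting place, we construct a rule that guarantees $O(x(\log^*x)^6)$ by using the timestamp of the waiting packet as memory. We do not know whether $O(x)$ is possible in this last case.

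## I. Introduction

The age of information is the time since the generation of the freshest packet that a receiver holds [2]. It can be reduced by discarding, replacing or preempting packets, which is known as packet management [3].

Zhang [1] analyzed packet management in discrete time through the age-state $(n,m,l)$, formed by the AoI, the age of the packet in service, and the age of the waiting packet. For the Ber/G/1/1 queue, that paper lets an arrival preempt with probability $g(m)$, typically increasing in $m$. It works out a function $\tilde g$ that depends on the arrival probability but not on the service distribution. Its numerical example shows no gain, and better tuning is left for future work.

Tuning for a *known* distribution has since been studied in detail. Preemption probabilities depending on the packet age are analyzed in [4], [5], and policies that also use the AoI are optimized in [6]–[8]. Thresholds are optimal for peak AoI in the model of [9]. An unknown distribution is learned in [10], without preemption and with memory outside the age-state.

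In this paper we determine how far a rule like $\tilde g$, chosen without knowledge of the service distribution, can be improved. The answer depends on how much of the age-state it sees.

| Rule | Guarantee over all distributions, for fixed $p$ and large $x$ |
|---|---|
| nondecreasing $g(m)$ | at best exponential in $x$ |
| any $g(m)$ | $O(x\rho(x))$, $\rho$ nondecreasing, iff $\sum_b1/\rho(b)<\infty$ |
| any $g(n,m)$ | $\Theta(x\log x)$ |
| size 2, function of $(n,m,l)$ | $O(x(\log^*x)^6)$ |

The closest earlier work concerns restarting randomized algorithms. Luby, Sinclair and Zuckerman [11] proved that not knowing the running time distribution costs a tight logarithmic factor for a single completion. Scaman [12] refined the upper bound using summable weights, and Ashur and Har-Peled [13] studied independent random cutoffs with tail $1/b$. Our benchmark and our upper bounds for size 1 adapt these ideas.

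The lower bound of [11] does not carry over to a queue in steady state, because each delivery leaves information about the distribution in the age-state. We show that this information cannot remove the logarithm in a size 1 system, and that it nearly removes it in a size 2 system. The construction borrows two classical ideas: carrying information in packet timing [14], and deciding with finite memory by waiting for runs of equal outcomes [15].

Section II gives the model. Sections III, IV and V treat rules of dimension one, two and three, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Problem Formulation

A packet arrives at the start of each slot independently with probability $p\in(0,1]$. Service times are i.i.d. copies of a positive integer variable $B$ with distribution function $F$, and are not known in advance. A packet is delivered at the end of its $B$th slot of service. This agrees with [1] for geometric service and differs by a one-slot convention otherwise.

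The age-state at the start of a slot is $(n,m,l)$, where zero marks a vacant place. An arrival to an empty system enters service. An arrival to a busy system is either discarded, or *preempts*, in which case it enters service and all older packets are lost. In a size 2 system it may instead be *stored*, replacing any waiting packet. After a delivery the waiting packet, if there is one, is *promoted* to the server.

**Definition 1.** A *rule* gives the probabilities of these actions as a function of the current age-state. It is *one-dimensional* if the system has size 1 and the preemption probability is $g(m)$. It is *two-dimensional* if the size is 1 and the probability is $g(n,m)$. It is *three-dimensional* if the size is 2.

Let $a(k)$ be the AoI in slot $k$, starting from an empty system with $a(1)=1$. The mean AoI is
$$\overline\Delta=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\,a(k).$$
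The *cost* of a set of slots is the sum of $a(k)$ over it. Our benchmark is
$$x=\min_{b\ge1}\frac{b}{F(b)},$$
and $b^*\le x$ denotes a minimizer. We write $\lesssim$ and $O(\cdot)$ for bounds up to factors depending only on $p$. Logarithms written $\log$ have base 2, and $\log^*$ is the iterated logarithm.

**Lemma 1.** Consider any causal policy, even one that knows $F$, has an unlimited buffer and can resume service. The expected number of packets both generated and delivered within $k$ given consecutive slots is at most $2k/x$. Moreover, $\overline\Delta\ge x/4$.

*Proof.* Since $F(s)\le s/x$,
$$\mathbb E\min(B,b)\ge\sum_{s=0}^{b-1}(1-s/x)^+\ge\tfrac12\min(b,x)\ge\tfrac x2F(b).$$
Fix a packet and condition on everything except its service time. Let $b$ be the service it would get in the window if it never finished. It uses $\min(B,b)$ slots and is delivered with probability $F(b)$. Summing over packets proves the first claim. Hence $\Pr\{a(k')\le k\}\le2k/x$ for $k'>k$, and $\overline\Delta\ge\sum_{k\ge0}(1-2k/x)^+\ge x/4$. ∎

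The *tag* of the packet in service is $u=n-m$, which stays constant during its service. A packet that enters service on arrival is *fresh*, and its tag is the AoI at that moment. Its *lifetime* $K$ is the age at which it would be preempted if it never finished. It is delivered if and only if $B\le K$. Otherwise the next tag is $u+K$.

**Remark 1.** Any law of $K$ given $u$ with $\Pr\{K=m\mid K\ge m\}\le p$ is realized by a rule: preempt with this conditional probability divided by $p$. We may therefore describe a rule by drawing a *nominal lifetime* $K'$ and a set of permitted ages, and preempting at the first arrival at a permitted age $\ge K'$. These draws need not be remembered.

Below, $I$ denotes a geometric waiting time for an arrival, with values $0,1,\dots$ and mean $(1-p)/p$.

## III. One-Dimensional Rules: Ber/G/1/1 Queue with Preemption Probability $g(m)$

Here $\Pr\{K\ge b\}=\prod_{m<b}(1-pg(m))$. Let $Z$ be the time from one admission to the next. Thus $Z=K$ if $B>K$, and $Z=B+I$ otherwise. We use the following discrete form of a renewal calculation; compare [4], [5].

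**Lemma 2.** If $\mathbb EZ^2<\infty$, then
$$\overline\Delta=\frac{\mathbb E\min(B,K)}{\Pr\{B\le K\}}+\frac{\mathbb E\,Z(Z-1)}{2\,\mathbb EZ}.\tag{1}$$

*Proof.* Both sides are infinite if $\Pr\{B\le K\}=0$. Otherwise, successive tags satisfy $u'=Z+u\mathbf 1\{B>K\}$, with $u$ independent of $(B,K,Z)$. Their stationary mean is $\mathbb EZ/\Pr\{B\le K\}$. The cost between two admissions is $u\min(B,K)+Z(Z-1)/2$, and the renewal reward theorem gives (1). ∎

Take $g(m)=\mathbf 1\{m\ge b^*\}$. The first term of (1) is at most $(b^*/p)/F(b^*)=x/p$. The second is the mean residual time to the next admission, which is at most $b^*/p$. With Lemma 1, **the optimal mean AoI for known $F$ lies between $x/4$ and $2x/p$.**

**Theorem 1.** Let $\rho:[1,\infty)\to(0,\infty)$ be nondecreasing. There exist a one-dimensional rule and a constant $C$ with $\overline\Delta\le Cx\rho(x)$ for all $F$ if and only if
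$$\sum_{b\ge1}\frac1{\rho(b)}<\infty .$$

*Proof.* Suppose such a rule exists. Let $B$ equal $1$ or $H$ with equal probabilities, so that $x\le2$. By (1),
$$2C\rho(2)\ge\tfrac12\big(\sqrt{\mathbb EZ^2}-1\big),\qquad \mathbb EZ^2\ge\tfrac12\mathbb E\min(K,H)^2 .$$
Letting $H\to\infty$ gives $\mathbb EK^2<\infty$, that is, $\sum_b b\Pr\{K\ge b\}<\infty$. Next let $B\equiv b$, so that $x=b$. Then (1) gives $Cb\rho(b)\ge1/\Pr\{K\ge b\}$. Hence $\sum_b1/\rho(b)<\infty$.

Conversely, take $K=K'+I$ with $\Pr\{K'\ge b\}=\rho(1)/(b\rho(b))$. The summability gives $\mathbb EK^2<\infty$, so $\mathbb E\min(B,K)$ and the second term of (1) are bounded uniformly in $F$. Finally,
$$\Pr\{B\le K\}\ge \frac{F(b^*)\rho(1)}{b^*\rho(b^*)}\ge\frac{\rho(1)}{x\rho(x)}.$$
∎

Thus $O(x^2\log^2(2x))$ can be guaranteed, and $O(x^2\log(2x))$ cannot.

**Corollary 1.** Let $g$ be nondecreasing. If $g\equiv0$, then $\overline\Delta$ is unbounded over distributions with $x\le2$. If $g(m_0)>0$, then $\overline\Delta\ge(1-pg(m_0))^{-(x-m_0)}$ for constant service times $x>m_0$.

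*Proof.* Use the two distributions in the proof of Theorem 1. ∎

In particular, the mean AoI under the function $\tilde g$ of [1] is exponential in $x$ in the worst case.

## IV. Two-Dimensional Rules: Ber/G/1/1 Queue with Preemption Probability $g(n,m)$

**Theorem 2.**

(a) Some two-dimensional rule satisfies $\overline\Delta\lesssim x(1+\ln x)$ for all $F$.

(b) For every two-dimensional rule there are two-point distributions with arbitrarily large $x$ and
$$\overline\Delta\ge\frac{\sqrt p}{176}\,x\ln x .$$

### A. The upper bound

*Proof of Theorem 2(a).* Give a packet with tag $u$ the lifetime $K'+I$, where $\Pr\{K'\ge b\}=1/b$ for $b\le u$, and $K'\le u$. Put $\ell(u)=1+\ln u$. Then $\mathbb EZ\lesssim\ell(u)$ and $\mathbb EZ^2\lesssim u$, so the expected cost until the next admission is $O(u\,\mathbb EZ)$. If $u\ge x$, the packet is delivered with probability at least $F(b^*)/b^*=1/x$.

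Let $\Phi(u)=u\ell(u)$. The next tag $u'$ is $Z$ after a delivery and $u+Z$ otherwise. The function $\Phi$ is superadditive, and $\Phi(u+Z)-\Phi(u)\le Z(1+\ell(u)+Z/u)$. Hence, for some $C=C(p)$ and every $\beta>0$,
$$\mathbb E\big[\text{cost}+\beta x(\Phi(u')-\Phi(u))\big]\le\Big(Cu+C\beta x\ell(u)-\frac{\beta u}{C}\mathbf 1\{u\ge x\}\Big)\mathbb EZ .$$
With $\beta=C(C+1)$, the bracket on the right is $O(x\ell(x))$ for every $u$.

Sum over the packets admitted by slot $T$. Their nominal lifetimes are at most $T$, so the expected sum of their $Z$ is $O(T)$. The terms in $\Phi$ telescope, which proves the claim. ∎

### B. The lower bound

After a delivery the AoI equals the last service time, which could tell the rule which cutoff to use. The obstacle is that the rule cannot distinguish this tag from the same tag reached through preemptions.

In the absence of deliveries, the tags form a Markov chain $u_{i+1}=u_i+K_i$, which stops if $K_i=\infty$. For the chain started at $u_0=b$, put
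$$\eta(b,Y)=\mathbb E\,\#\{i:\ K_i\ge b,\ u_i+b\le Y\}.$$

**Lemma 3.** There are arbitrarily large $Y$ for which some integer $b\le\sqrt Y$ satisfies $\eta(b,Y)\le22Y/(b\ln Y)$.

The proof is in Appendix A.

*Proof of Theorem 2(b).* Take such $Y$ and $b$, with $Y$ large. Let $B=b$ with probability $q=b\ln Y/(44Y)$, and $B=\lfloor Y\rfloor+1$ otherwise. Then $x=44Y/\ln Y\le Y$.

Cut time into cycles at the deliveries with service time $b$. Within a cycle, the AoI takes each value $\le Y$ at most once. With probability $p$, a packet is admitted in the first slot of the cycle and has tag $b$. Given this, a delivery before the AoI reaches $\lfloor Y\rfloor$ has probability at most $q\,\eta(b,Y)\le1/2$. So with probability at least $p/2$, the AoI takes all the values $b,\dots,\lfloor Y\rfloor$. Call this event $E$.

Let $\lambda=\sqrt p\,Y/4$. The sum of $a(k)-\lambda$ over any part of a cycle, or over the slots before the first cycle, is at least $-\lambda^2/2$. Over a whole cycle it is at least
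$$-\frac{\lambda^2}{2}+\frac{Y^2}{8}\mathbf 1_E .$$
These lower bounds are i.i.d., with mean at least $-pY^2/32+pY^2/16>0$. By the strong law, $\sum_{k\le T}(a(k)-\lambda)$ is almost surely bounded below, also when some cycle is infinite. Fatou's lemma gives $\overline\Delta\ge\lambda=\sqrt p\,x\ln Y/176$. ∎

## V. Three-Dimensional Rules: Status Updating System of Size 2

**Theorem 3.** For every $p$ there is a three-dimensional rule such that, for all $F$,
$$\overline\Delta\lesssim x\,(1+\log^*x)^6 .$$

A packet stored while the packet in service has age $m$ has tag $m$ once it is promoted. By choosing when to store and when to preempt, the rule can therefore keep the state of a controller in the residue class of the tag, even across deliveries.

Writing a rare residue takes time, so a controller that tries short cutoffs can have only a few states. We therefore group the cutoffs into tiers of tower-like growth. A short service can still empty the system and replace the controller state by a wrong one, and the analysis has to allow for this.

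### A. Description of the rule

Let $A$ and $\nu_1$ be large integers depending only on $p$, with $A$ chosen first and $\nu_1$ last. Implied constants do not depend on $\nu_1$, except where stated. For each *tier* $t\ge1$ put
$$\nu_{t+1}=\lfloor2^{\nu_t/4}\rfloor,\quad L_t=2^{\nu_t},\quad P_t=2^{\nu_t^3},\quad U_t=P_t^{1000},\quad Q_t=U_t^2,$$
$$J_t=\{j:\ Q_t\le2^j\le2^{L_t}\},\qquad N_t=\lfloor P_t^2/t^2\rfloor .$$
Then $|J_t|\le L_t$ and $Q_{t+1}^2\le2^{L_t}$. We drop the subscript $t$ when it is clear.

**Modes.** The controller states are called *modes*. Each mode has a set of *probes*. A probe has a scale $j$, a weight $w$, and a successor mode. A successful probe produces a *record* of its scale, defined precisely below, and moves the controller to its successor.

- The *base* has a probe of weight $1/P_t$ for each $t$ and each $j\in J_t$. Its successor is lobby $t$.
- *Lobby $t$* has a probe of weight $1/P$ for each $j\in J_t$. Its successor is the first mode of a session of tier $t$.
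- A *session* of tier $t$ is the following finite automaton, whose states are modes. All its probes have weight $P^7$.
  1. *Search.* Probe all of $J_t$ and group the records into blocks of $\nu$. The first block whose records all equal one scale $j$ selects $j$. If $2^{2\nu^2}$ blocks select nothing, return to the base.
  2. *Test.* Probe all of $J_t$. Unless the next two records both equal $j$, return to the base.
  3. *Use.* Probe only $j$ and $\min J_t$. After $N_t$ records, return to the base.

**Labels.** Each mode $z$ has a *marker* label, a *plain* label, and one label for each probe. The marker and plain labels of the base have tier 0. Every other label has the tier of its lobby, session or probe. There are at most $P_t^3$ labels of tier $t$.

Give the labels disjoint residue classes, odd for markers and even for the others. The marker and plain labels of $z$ have modulus $M_z$. This is $4$ for the base (classes $1$ and $0$), the least power of two $\ge16t^2$ for lobby $t$, and $P_t^4$ in a session. Probe labels of tier $t$ have modulus $P_t^4$. The densities sum to less than $1/2$ within each parity, so the classes can be chosen greedily in order of increasing modulus.

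Remove the integers below $U_t$ from each class of tier $t$, and those below $A2^j$ from the class of each probe of scale $j$. An integer in a class carries that label. Any other integer carries the base marker label if it is odd, and the base plain label if it is even.

**Actions.** Let $G(b)=1/(b\log^2(2b))$. The label of the tag $u$ determines how the packet in service is treated.

- *Marker of $z$.* Preempt at the first arrival with $n$ in the plain class of $z$. Store nothing.
- *Plain label of $z$.* Draw $K'\le u$ with $\Pr\{K'\ge b\}=G(b)$ for $b\le u$. A probe of $z$ is *available* if $A2^j\le u$. As the next label, draw each available probe with probability $w2^{-j}$, and otherwise the plain label of $z$.
- *Probe of $z$ with scale $j$.* Draw $K'$ geometric on $\{1,2,\dots\}$ with mean $2^j$. The next label is the plain label of $z$.

In the last two cases, preempt at the first arrival at an age $\ge K'$ with $n$ in the class of the next label. Store an arrival if $l=0$ and $m$ is in the base marker class. A probe also stores every arrival for which $m$ is in the marker class of its successor. All other arrivals are discarded.

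For an even tag, preemptions occur at even ages and storage at odd ages. The two are therefore independent, and by Remark 1 this is a rule in the sense of Definition 1.

### B. Epochs and rounds

An *epoch* consists of consecutive fresh packets, up to the first one delivered, followed by the *handover*, which lasts until the next fresh packet enters service. The mode is constant over these fresh packets.

An epoch ends in an *accident* if the system becomes empty. This happens if nothing was stored or if the promoted packet is delivered. The next epoch may then begin with any label. We also treat the very first epoch as following an accident.

If there is no accident, the next epoch begins with the plain label of the stored marker's mode. This is a *record* if the delivered packet was a probe and the marker was that of its successor. In all other cases without an accident, the next mode is the base.

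A *step* is a plain packet together with the probe drawn to follow it, if any. Its tag is that of the plain packet, and $D\ge1$ is the sum of the lifetimes. An epoch is a sequence of steps. After an accident, the steps may be preceded by one *stray* packet with a marker or probe label.

Put
$$R=\mathbb E\,G(B),\qquad r_j=2^{-j}\,\mathbb E(1-2^{-j})^{B-1},\qquad S_t=\sum_{j\in J_t}r_j .$$
For a mode $z$, with sums over its probes, put
$$\mu_z=M_z+\sum w,\qquad\sigma_z=R+\sum w\,r_j,\qquad h_z=\mu_z/\sigma_z\ge1 .$$

**Lemma 4.** The following hold in any mode $z$.

(a) A step with tag $u$ has $\mathbb ED\lesssim\mu_z$ and $\mathbb ED^2\lesssim u\,\mathbb ED$. It delivers a packet with probability at most $\mathbb ED/x$. Its plain packet is delivered with probability $\lesssim\min(RM_z^2,M_z/x)$, and a given probe with probability $\lesssim wr_j$.

(b) The expected sum of $D$ over the steps of an epoch with tags below $v$ is $O(v)$.

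(c) An epoch has $O(1/R)$ steps on average. In a session mode, let $S_z$ be the sum of $r_j$ over its probes. Then the expected number of steps with tags $\ge AQ$ is $O(1/(P^7S_z))$.

(d) An epoch that starts with tag $n$ has expected cost at most $n^2/8+O(h_z^2)$.

A *round* is a maximal sequence of epochs in which each but the last ends in a record with a successor other than the base. A round visits lobby and session modes of at most one tier $t$, and spends at most $2P_t^2$ epochs in them. It is *ordinary* if its first label has tier 0.

Let $\alpha=1/50$. Put $\psi_i=n^\alpha$ if round $i$ follows an accident and starts with tag $n$, and $\psi_i=0$ otherwise.

**Lemma 5.** Given the past at the start of round $i$,
$$\mathbb E\psi_{i+1}\le\frac{\psi_i}2+O(1),\qquad\mathbb E\sum_{\text{epochs of round }i}h_z^2\lesssim\frac{1+\psi_i}{R^2}.$$

**Lemma 6.** Suppose $b^*\ge Q_1^2$, and let $t$ be largest with $Q_t^2\le b^*$. Given the past at its start, an ordinary round produces all $N_t$ records of a use phase of tier $t$ with probability $\gtrsim 1/(t^4P_t^2R^2x^2)$.

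These lemmas are proved in Appendices B, C and D.

### C. The mean AoI

*Proof of Theorem 3.* Let $\mathcal N\le T$ be the number of rounds begun by slot $T$. In this proof, $o(T)$ terms may depend on $F$. Summing the first bound of Lemma 5 gives
$$\mathbb E\sum_{i\le\mathcal N}\psi_i\lesssim\mathbb E\mathcal N+o(T).\tag{2}$$
A round that is not ordinary has $\psi_i\ge U_1^\alpha$. For large $\nu_1$, the expected number of ordinary rounds is therefore at least $\mathbb E\mathcal N/2-o(T)$.

Suppose an epoch other than the first starts with tag $n$. The freshest delivered packet was generated $n$ slots earlier, within the previous epoch. That epoch therefore has cost at least $1+n(n-1)/2\ge n^2/4$.

Now sum Lemma 4(d) over the epochs begun by slot $T$. Their tags are at most $T$, so the sums are finite, and the terms $n^2/8$ contribute at most half of the total cost plus a constant. By Lemma 5 and (2),
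$$\sum_{k\le T}\mathbb E\,a(k)\lesssim\frac{\mathbb E\mathcal N}{R^2}+o(T).\tag{3}$$

By Lemma 1, the expected number of deliveries by slot $T$ is at most $2T/x$.

If $b^*\ge Q_1^2$, count the deliveries in completed use phases of the tier $t$ in Lemma 6. At most $N_t$ of those in the first $\mathcal N$ rounds occur after slot $T$. Since $N_t\gtrsim P_t^2/t^2$,
$$\frac{\mathbb E\mathcal N}{t^6R^2x^2}\lesssim\frac Tx+o(T).$$
With (3), this gives $\overline\Delta\lesssim t^6x$. Since $\nu_{s+1}/8\ge2^{\nu_s/8}$ for all $s$ and $\nu_t\le x$, we have $t\le1+\log^*x$.

If $b^*<Q_1^2$, then $R\ge G(b^*)F(b^*)\ge1/(x\log^2(2Q_1^2))$. Every round contains a delivery, so $\mathbb E\mathcal N\le2T/x+1$. Then (3) gives $\overline\Delta\lesssim x$, with a constant that depends on $\nu_1$ and hence only on $p$. ∎

## VI. Conclusion

When the service distribution is unknown, no choice of the preemption function $g(m)$ in [1] has a worst-case mean AoI that is even quadratic in the optimum. Letting the function see the AoI reduces the loss to a tight logarithmic factor. One waiting place reduces it to at most a power of $\log^*$.

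The constants in Theorem 3 are enormous, so the theorem shows what the three-dimensional age-state permits and is not a practical design. We have no unbounded lower bound on the loss of three-dimensional rules. The proof of Theorem 2(b) uses the forced admission to an empty system, and does not cover rules that may refuse such arrivals.

## Appendix A: Proof of Lemma 3

Suppose that $\eta(b,Y)>22Y/(b\ln Y)$ for all large $Y$ and all $b\le\sqrt Y$. Run the chain from $u_0=1$, and put $d_0=1$ and $d_i=u_i-u_{i-1}$. Define
$$\kappa(V)=\mathbb E\sum_{i:\,u_i\le V}\frac{d_i}{u_i},\qquad\text{so that}\quad1\le\kappa(V)\le1+\ln V .$$

Let $V$ be large and $Y\ge V^2$. By the Markov property at index $i$,
$$\frac{22Y}{\ln Y}\,\kappa(V)\le\mathbb E\sum_{i:\,u_i\le V}d_i\,\eta(u_i,Y)\le\mathbb E\sum_{k:\,u_k\le Y}\ \sum_{i:\,u_i\le\min(V,K_k)}d_i\le\mathbb E\sum_{k:\,u_k\le Y}\min(V,K_k).$$
Divide by $Y^2$ and integrate over $V^2\le Y\le V^4$:
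$$22\ln2\cdot\kappa(V)\le\mathbb E\sum_{k:\,u_k\le V^4}\frac{\min(V,K_k)}{\max(u_k,V^2)} .$$
The last term of the sum is at most 1. Every other term has $u_{k+1}\le V^4$ and is at most $2K_k/(u_k+K_k)=2d_{k+1}/u_{k+1}$. The right side is thus at most $2\kappa(V^4)+1\le3\kappa(V^4)$.

Hence $\kappa(V^4)\ge5\kappa(V)$ for all large $V$. Iterating gives $5^s\le1+4^s\ln V$ for all $s$, a contradiction. ∎

## Appendix B: Proof of Lemma 4

Whenever the rule waits to preempt in a class of modulus $M$, the value of $n$ already exceeds the integers removed from that class. The wait $W$ is therefore at most $M\Gamma$, where $\Gamma$ is an independent copy of $I+1$. Since $F(b)\le b/x$ and $F(b)\le R/G(b)\lesssim Rb^2$,
$$\mathbb E\,F(2W)\lesssim\min(M/x,\ RM^2).\tag{4}$$
The elementary bound $2^{-j}(1-2^{-j})^{b-1}\lesssim j^2G(b)$ gives $r_j\lesssim j^2R$. Also $2^jr_j=\mathbb EF(K')\le2^j/x$ for the nominal lifetime $K'$ of a probe. Thus
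$$r_j\le\min(2^{-j},1/x),\qquad S_t\lesssim L_t^3R.\tag{5}$$

**(a)** The nominal lifetime of a plain packet has bounded mean and is at most $u$. An available probe contributes $w$ to the first moment of the nominal lifetimes and at most $2w2^j\le2wu$ to the second. Every modulus involved is at most $4\sqrt u$, and a probe of tier $t$ is drawn with probability at most $2P_t^7/Q_t$. This gives the moment bounds, and shows that the plain lifetime has mean $O(M_z)$. The bounds involving $x$ follow from $F(b)\le b/x$.

The plain packet is delivered only if $B\le2K'$ or $B\le2W$. These events have probability $O(R)$ and, by (4), $O(RM_z^2)$. The longer waits before probes add only $O(R\sum_tP_t^{15}/Q_t)=O(R)$.

A probe, once started, is delivered with probability at most
$$2^jr_j\;\mathbb E(1-2^{-j})^{-P^4\Gamma}\lesssim2^jr_j .$$

**(b)** Write $\mathbb ED^2\le Cu\,\mathbb ED$. For $u<v$, the inequality $(D-Cv)^+\le D^2/(4Cv)$ gives $\mathbb ED\le2\,\mathbb E\min(D,Cv)$. Each step without a delivery raises the tag by $D$. So the sum of $\min(D,Cv)$ over steps with tags below $v$ is at most $(C+1)v$.

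**(c)** A plain packet with tag $u$ is delivered with probability at least $R-1/u$. At most $2/R$ steps have tags below $2/R$, which proves the first claim.

A step also delivers with probability at least $\sum wr_j$, summed over the available probes. In a session mode, (5) shows that the unavailable probes contribute at most $2A/u$ to $S_z$. Steps with $u\ge4A/S_z$ therefore deliver with probability at least $P^7S_z/2$. Steps with $AQ\le u<4A/S_z$ have $\mathbb ED\ge P^7$, because the scale $\min J_t$ is available. Their expected number is $O(1/(P^7S_z))$ by (b).

**(d)** Let $C_0$ denote constants that do not depend on $A$. Suppose the delivered fresh packet has service time $b$. The mode of a stored marker has modulus at most $4b$. The handover lasts at most $W+I$ slots, during which the AoI is at most $b+W+I$. Hence
$$\mathbb E[\text{handover cost}]\le C_0b^2,\qquad\mathbb E[\text{next tag}]\le C_0b.\tag{6}$$
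By (a), a step has expected cost $O(u\,\mathbb ED)$, including any handover.

Average the two lower bounds on the delivery probability used in (c). An unavailable probe has $r_j<A/u$, so a step with $u\ge2Ah_z$ delivers with probability at least $\sigma_z/4$. With (a) and (b), the expected sum of $D$ over all steps is $O(h_z)$.

Use the potential $Ch_zu$, set to zero after a delivery. If $u\ge2Ah_z$, the expected loss of potential through a delivery is at least $Cu\mu_z/4$, which exceeds the expected cost of the step for large $C$. If $u<2Ah_z$, the expected cost is $O(h_z\mathbb ED)$. In both cases the expected gain of potential is at most $Ch_z\mathbb ED$. Thus steps that begin at tag $u_0$ have total expected cost $O(h_zu_0+h_z^2)$.

A stray packet with tag $n$ has a lifetime $K$ with
$$(\mathbb EK^2)^{1/2}\le C_0(n/A+\sqrt n).\tag{7}$$
By (6), its expected cost, including any handover, is at most $n^2/16+O(1)$ when $A$ is large. The first step then has tag $u_0=n+K$, with mean $O(n)$. Finally, $O(h_zn)\le n^2/16+O(h_z^2)$. ∎

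## Appendix C: Proof of Lemma 5

By Lemma 4(a), (c) and by (5), the steps of a base or lobby epoch deliver a probe of tier $t$ with probability
$$\lesssim\frac{S_t}{P_tR}\lesssim\frac{L_t^3}{P_t}.\tag{8}$$
Likewise, for some $C_1=O(1)$, a search or test epoch with no stray packet records $j$ with probability at most
$$C_1r_j/S_t.\tag{9}$$

**Accidents.** Fix an epoch. Let $\Theta$ be the next tag if one of its steps delivers and an accident follows, and let $\Theta=0$ otherwise. We claim that
$$\Pr\{\Theta\ge y\}\lesssim\begin{cases}1/y&\text{in the base},\\ P^{16}/y&\text{in a lobby or session mode of tier }t.\end{cases}\tag{10}$$

Let $b$ be the service time of the delivered fresh packet. If nothing was stored, there was no arrival at the ages $1,5,9,\dots$ below $b$. Then $\Theta\le4\Gamma+I$, which has bounded mean.

Otherwise the promoted packet was delivered, and $\Theta\le b+W+I$. For a step, let $M'$ be $M_{z'}$ if it has a probe with successor $z'$, and $4$ if it has no probe. The event $W+I\ge y/2$ has probability $O(\mathbb EM'/y)$, where $M'$ is taken at the delivering step. This is $O(P^4/y)$ in tier $t$, and $O(1/y)$ in the base by (8).

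By (4), a given step has $b\ge y/2$ and a delivered promoted packet with probability
$$\lesssim R\,\mathbb E[M'^2\mathbf 1\{D\ge y/2\}]\lesssim R\,\mathbb E[DM'^2]/y .$$
There are $O(1/R)$ steps on average. In tier $t$ we have $\mathbb E[DM'^2]\lesssim LP^{15}$. In the base we have $\mathbb E[DM'^2]\lesssim1+\sum_tt^4L_t/P_t\lesssim1$. This proves (10).

**The first bound.** A tail bound $c/y$ implies that the $\alpha$th moment is $O(c^\alpha)$. So the steps of a base epoch contribute $O(1)$ to $\mathbb E\psi_{i+1}$. Given that the round reaches the modes of tier $t$, their steps contribute $O(P_t^{18\alpha})$.

These modes can be reached in two ways.

- The first label of the round has tier $t$. Then $\psi_i\ge U_t^\alpha=P_t^{20}$, and the contribution is at most $\psi_i/4$.
- A step of a base epoch delivers a probe of tier $t$. By (8), the total contribution is $O(\sum_tL_t^3P_t^{18\alpha-1})=O(1)$.

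By (6), (7) and Jensen's inequality, a delivered stray packet contributes at most $(C_0(n/A+\sqrt n))^\alpha$. For large $A$ this is at most $\psi_i/4+O(1)$. Adding these terms gives the first bound.

**The second bound.** From the definition of $h_z$,
$$h_z\lesssim\frac1R\ \text{(base)},\qquad\frac{t^2}R\ \text{(lobby)},\qquad\frac L{S_t}\ \text{(search, test)},\qquad\frac1{r_j}\ \text{(use of }j).$$
Every lobby or session mode of tier $t$ also has $h_z\lesssim LP^7/R$. If the first label has tier $t$, the modes of that tier therefore contribute $O(L^2P^{16}/R^2)=O(\psi_i/R^2)$. A base epoch contributes $O(1/R^2)$.

It remains to consider entry from a step of a base epoch. By (8), lobby $t$ contributes $O(t^4L^3/(PR^2))$, and a session of tier $t$ starts with probability $O((S_t/(PR))^2)$. Its search and test have at most $\sqrt P$ epochs, so they contribute $O(L^2P^{-3/2}/R^2)$.

Whichever scale $j$ is selected, it passes the test with probability $O((r_j/S_t)^2)$ by (9). The use phase thus contributes
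$$\lesssim\Big(\frac{S_t}{PR}\Big)^2\Big(\frac{r_j}{S_t}\Big)^2\frac{N_t}{r_j^2}\le\frac1{t^2R^2}.$$
These contributions sum over $t$ to $O(1/R^2)$. ∎

## Appendix D: Proof of Lemma 6

Choose $j^*$ with $2^{j^*}\le b^*<2^{j^*+1}$. Then $j^*\in J_t$, $x\ge Q^2$, and
$$r_{j^*}\ge2^{-j^*}F(b^*)(1-2^{-j^*})^{b^*}\ge\frac1{16x},\qquad\frac1{16x}\le S_t\le\frac Lx .$$
An ordinary round may begin with a stray base marker, but this packet is delivered with probability only $O(1/x)$. We may therefore assume that the round begins with a step.

**1) Reaching large tags.** Fix a constant $\Lambda$. We claim that in the base, in lobby $t$, and in the search and test modes of tier $t$, an epoch reaches a step with tag $\ge\Lambda x$ with probability at least $c_\Lambda>0$, provided $\nu_1$ is large.

Fix $\delta\in(0,1)$. We first show that steps with tags below $\Lambda x$ satisfy
$$\mathbb ED\le C\,\mathbb E\min(D,\delta x),\tag{11}$$
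where $C$ depends only on $p$, once $\nu_1$ is large in terms of $\Lambda$ and $\delta$. Split $D$ into three parts.

- The nominal lifetime of the plain packet has mean $O(1)$.
- The wait for the plain class, when no probe is drawn, has mean excess over $\delta x$ at most $O(M_z^2/(\delta x))=O(1)$.
- The probe, with the waits before and after it, has mean $O(1)$ in the base and the lobby. In a search or test mode, its mean is $O(P^7)$ times the number of available scales.

In the last case, each available scale with $2^j\le\delta x$ contributes at least $P^7/2$ to $\mathbb E\min(D,\delta x)$. Such scales are at least half of the available ones. Indeed, at most $1+\log(\Lambda/\delta)$ available scales are larger, and if one of those is available, then so are at least $\log(\delta Q)$ scales with $Q\le2^j\le\delta x$. Since $D\ge1$, this proves (11).

Over the steps whose tags lie in an interval of length $\delta x$, the sum of $\min(D,\delta x)$ is at most $2\delta x$. By (11) and Lemma 4(a), these steps deliver with total probability at most $2C\delta$. Taking $\delta=1/(4C)$ proves the claim with $c_\Lambda=2^{-\lceil\Lambda/\delta\rceil}$.

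**2) Records.** Consider a step in which a probe of tier $t$, scale $j$ and weight $w$ is available. Given that the probe is drawn, the plain packet is delivered with probability $O(P^4/x)$. The same bound holds for a promoted packet. The successor's marker is stored by age $U+P^4\Gamma$, so the probe is delivered without it with probability $O(U/x)$. The step therefore yields this record with probability at least
$$\frac w4\Big(r_j-O\big(U2^{-j}/x\big)\Big).\tag{12}$$
The error terms in the bracket sum over $J_t$ to $O(1/(Ux))$, which is negligible against any fixed multiple of $1/x$.

By Lemma 4(a) and (5), a step delivers with probability $O(R)$ in the base, $O(t^4R)$ in lobby $t$, and $O(P^7S_t)$ in a search or test mode. Once the tag is large, the probability that the epoch ends with a given record is at least the ratio of (12) to this bound.

Scales with $2^j\le64x$ carry at least half of $S_t$, by (5). Using part 1 with $\Lambda=64A$, the round starts a session of tier $t$ with probability
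$$\gtrsim\frac{S_t}{PR}\cdot\frac{S_t}{t^4PR}.\tag{13}$$

For fixed $\varepsilon>0$, a scale with $r_j\ge\varepsilon/x$ has $2^j\le x/\varepsilon$. Using part 1 with $\Lambda=A/\varepsilon$, each search or test epoch records such a scale with probability at least
$$c(\varepsilon)\,r_j/S_t,\qquad c(\varepsilon)>0.\tag{14}$$

Put $\pi=c(1/16)\,r_{j^*}/S_t\gtrsim1/L$ and $\varepsilon=\min\{1/16,\ c(1/16)/(32C_1)\}$. Call $j$ *good* if $r_j\ge\varepsilon/x$. Each search epoch records $j^*$ with probability at least $\pi$. By (9), it records any given scale that is not good with probability at most $\pi/2$.

**3) Interruptions.** Consider a search epoch, a test epoch, or a use epoch of a good scale. Here $S_z\gtrsim1/x$, so by Lemma 4(c) the epoch has $O(Q+x/P^7)=O(x/P^7)$ steps on average.

In each step, the plain packet is delivered with probability $O(P^4/x)$. A probe is delivered without its successor's marker with probability $O(P^7U/(Qx))$. At the end of the epoch, the promoted packet is delivered with probability $O(P^4/x)$. So the epoch ends without a record with probability $O(P^{-3})$. Over at most $2P^2$ epochs, the total probability is $O(1/P)$.

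**4) Selection.** Given the past, a block selects $j^*$ with probability at least $\pi^\nu$. It selects a scale that is not good with probability at most $L(\pi/2)^\nu=\pi^\nu$. So the search is at least as likely to select a good scale as one that is not.

Since $\pi\gtrsim2^{-\nu}$, the probability that all $2^{2\nu^2}$ blocks are completed without a selection tends to zero as $\nu\to\infty$. With part 3, a good scale is selected with probability at least $1/3$.

By (14), this scale passes the test with probability $\gtrsim1/(xS_t)^2$. By part 3, the use phase is then completed with probability at least $1/2$. Multiplying by (13) gives $\gtrsim1/(t^4P^2R^2x^2)$. ∎
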